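# Sharp Limits for Bandwidth Estimation of Long Tandem Networks with Independent Random Service

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many probe packets are needed to infer the service of a path of $H$ queues with independent service times from end-to-end timestamps. Consider a path of On-Off servers, whose geometric service times have means $m_h$ and variances $\sigma_h^2$, and a rate $r$ below its available bandwidth. The critical number of packets is

$$N_c=\sum_{h=1}^H \frac{\sigma_h^2}{(1/r-m_h)^2}.$$

We construct a second path with available bandwidth $r$ such that no method with at most $(1-\eta)(N_c-H)$ packets, adaptive or not, tells the two apart with both error probabilities below $\eta/3$. The bound is attained on long paths with many nearly tight nodes, for $r$ close to the available bandwidth. There, a constant rate train reaches its steady state after $(1+o(1))N_c$ packets, and a single train of this length yields an $\varepsilon$-effective service curve with rate $r$.

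For unknown light-tailed service time distributions with variances at most $\sigma^2$, the minimax error in the reciprocal of the available bandwidth from $N>H$ packets has order $\sigma\sqrt{H/N}$. As $H$ and $N/H$ grow, the smallest error that can be guaranteed with probability tending to one is $(\tfrac12+o(1))\,\sigma\sqrt{H/N}$. Given $\sigma$ and $H$, it is attained from the dispersion at the tail of one packet burst.

## 1 Introduction

A bandwidth estimation method sends probe packets through a network and draws conclusions about the network's service from their timestamps. Since every probe consumes the resource being measured, a basic question is how much probing a given accuracy requires, and which probing pattern requires the least.

Lübben, Fidler, and Liebeherr [1, 2] gave a foundation for such methods in networks with random service. They showed that the steady-state delay of a packet train with rate $r$ contributes a linear segment with rate $r$ to an $\varepsilon$-effective service curve. Their procedure lengthens the trains until the delays appear stationary. In their experiments, the required length rises steeply as $r$ approaches the available bandwidth.

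This leaves open whether the cost is due to the method or to the problem. An end system is free to send pairs, chirps, or bursts, to adapt each packet to all earlier observations, and to process the timestamps in any way. It might learn that a rate is sustainable long before a train at that rate settles.

In this paper, we derive a lower bound that holds for all such methods, and we give methods that attain it on long paths. The network is a tandem of $H$ queues with independent service times. We obtain three results.

- For every path of On-Off servers, the random server used as an example in [1], we construct a slower path that cannot be reliably distinguished from it with substantially fewer than $N_c-H$ packets (Th. 1). The bound is explicit and non-asymptotic.
- When many nodes of such a path are nearly tight and $r$ is close to the available bandwidth, $N_c$ is also the length at which a constant rate train becomes stationary (Th. 2). One train of essentially this length produces a service curve with rate $r$ (Th. 3). Thus the rates that any method can certify are, to first order, the rates at which a train with the same number of packets becomes stationary.
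- For unknown light-tailed distributions, we determine the order of the minimax error for all $N>H$, and its constant as $H$ and $N/H$ grow (Th. 4).

The last result quantifies the price of measuring from the end systems. Estimating the mean service time of the bottleneck within $\pm\delta$ takes asymptotically $H\sigma^2/(4\delta^2)$ packets. An observer who saw every service time would, by Bernstein's inequality, need only $O(\sigma^2\delta^{-2}\log H)$ packets.

Sec. 2 reviews earlier work. Sec. 3 proves the lower bound. Sec. 4 analyzes constant rate trains, and Sec. 5 treats general service time distributions. Sec. 6 concludes.

## 2 State-of-the-art

### 2.1 Bandwidth Estimation of Multi-hop Paths

Service curve estimation was developed for time-invariant systems in [3], for random service in [1, 2], and for transient service in [4]. The bias of finite packet trains on multi-hop FIFO paths is analyzed in [5]. These works study particular probing patterns.

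A second line of work asks what can be identified from unlimited data, and how. Limits of probing a FIFO queue are studied in [6]. In [7], the residual bandwidths of a Kelly network are estimated from probe delays by maximum likelihood. Recently, [8] established identifiability conditions and asymptotically normal estimators for a fixed Jackson network observed end to end. To our knowledge, no earlier result gives the optimal number of probes over all adaptive methods as a function of the path length.

### 2.2 Tandem Queues and Random Matrices

Departure times of a tandem are last passage times [9]. For memoryless servers, the Robinson–Schensted–Knuth (RSK) correspondence relates them to Schur functions and random matrices [10, 11].

The work closest to ours is that of Baik and Nadakuditi [12], which builds on the phase transition of Baik, Ben Arous, and Péché [13]. For exponential servers, they show that a slow server, or a Poisson background flow, changes the asymptotic latency of a batch only beyond a critical rate. Their equation for this rate is the exponential version of $N=N_c$, and our Th. 2 is a counterpart of their transition for constant rate input. Their results concern one statistic of one probing pattern. We show that the threshold binds every statistic of every adaptive pattern, and that it can be attained without knowing the nodes.

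Several of our tools have precedents.

- The invariance of passage times under RSK is known; see [14].
- Second moment bounds for hidden spikes are standard for covariance matrices [15], and were used for random partitions in [16]. Our trace inequality is of the kind used for quantum $\chi^2$-divergences [17].
- Locating a maximizer by perturbing a stationary input follows [18].
- The counting argument in Lem. 2 is in the style of [19], and the smoothing in Lem. 4 follows [20].

## 3 Limits of Inference of a Random Service

We first specify the network and the admissible methods. We then reduce everything a method can observe to a random partition, and use this to hide a bottleneck.

### 3.1 Tandem Systems in Max-plus Algebra

A *path* consists of $H$ initially empty nodes with unlimited buffers that serve packets $n=0,1,\dots$ in order. Packet $n$ has service time $X_h(n)\ge0$ at node $h$. All service times are independent, with a distribution that depends only on $h$. We denote their means and variances by $m_h$ and $\sigma_h^2$, and let $m=\max_h m_h$. The limiting rate, or available bandwidth, is $1/m$. Propagation delays add a constant to all departures and are omitted.

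Arrival and departure timestamps are related by a bivariate service curve in the sense of [1],

$$T_D(n)=\max_{\nu\in[0,n]}\{T_A(\nu)+T_S(\nu,n)\},\tag{1}$$

where, by iterating the queueing recursion [9],

$$T_S(\nu,n)=\max_{\nu=k_0\le k_1\le\dots\le k_H=n}\ \sum_{h=1}^H\ \sum_{k=k_{h-1}}^{k_h}X_h(k).\tag{2}$$

We call a pair $(k,h)$ a *site*. The $n-\nu+H$ sites of one sum in Eq. (2) form a *staircase*.

A *method with $N$ packets* chooses $T_A(0)\le\dots\le T_A(N-1)$. Each $T_A(n)$ may depend on all timestamps of earlier packets and on independent random numbers. The output is any function of the timestamps and the random numbers. This includes repeated trains and rate searches, with $N$ counting all packets sent.

An *On-Off node* has $\mathsf P[X_h(n)=j]=p_hq_h^{j-1}$ for $j\ge1$, where $q_h=1-p_h\in(0,1)$. Hence $m_h=1/p_h$ and $\sigma_h^2=m_h(m_h-1)$. It models a slotted link where each slot is independently lost to high priority cross traffic with probability $q_h$. An *On-Off path* consists of such nodes.

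For general distributions, $\mathcal P_b$ denotes the class of $H$-node paths with

$$\mathsf E\big[e^{|X_h(n)-m_h|/b}\big]\le2\quad\text{for all }h.$$

This implies $\sigma_h^2\le2b^2$. An On-Off path belongs to $\mathcal P_b$ if $b\ge4m$. Indeed, $|X_h-m_h|\le(X_h-1)+(m_h-1)$ bounds the expectation by $e^{1/4}/(1-e^{1/4}/4)<2$.

We describe a rate $r$ by its packet gap $\theta=1/r$. For $\theta>m$ we define

$$U(\theta)=\sum_{h=1}^H\Big(m_h+\frac{\sigma_h^2}{\theta-m_h}\Big),\qquad N_c(\theta)=-U'(\theta)=\sum_{h=1}^H\frac{\sigma_h^2}{(\theta-m_h)^2}.\tag{3}$$

The letter $C$ denotes a constant that may change from line to line. It is absolute, except in Sec. 5.

### 3.2 Information Contained in Probe Timestamps

Let $s_\lambda$ be the Schur polynomial of a partition $\lambda$, that is, the generating function of semistandard tableaux of shape $\lambda$. We use the following facts from [21].

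1. RSK is a bijection between arrays of non-negative integers $\zeta_h(n)$, with $1\le h\le H$ and $0\le n<N$, and pairs of semistandard tableaux of equal shape. The first is the insertion tableau of the word that lists, for $h=1,\dots,H$ in turn, $\zeta_h(0)$ letters $0$, then $\zeta_h(1)$ letters $1$, and so on. The second contains the entry $h$ exactly $\sum_n\zeta_h(n)$ times.
2. Words with the same insertion tableau are connected by the Knuth moves $yzx\leftrightarrow yxz$ for $x<y\le z$ and $xzy\leftrightarrow zxy$ for $x\le y<z$. These moves preserve the length of the longest non-decreasing subword.
3. For $x\in[0,1)^H$, the Cauchy identity gives $\sum_\lambda s_\lambda(1^N)s_\lambda(x)=\prod_h(1-x_h)^{-N}$.
4. There is a representation $\rho_\lambda$ of the invertible $H\times H$ matrices with $\rho_\lambda(F^*)=\rho_\lambda(F)^*$ and $\operatorname{tr}\rho_\lambda(F)=s_\lambda(F)$. Here $s_\lambda(F)$ is $s_\lambda$ evaluated at the eigenvalues of $F$.

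All partitions have at most $\min\{H,N\}$ rows. For an On-Off path with parameters $q=(q_1,\dots,q_H)$, put

$$\mu_q(\lambda)=s_\lambda(1^N)\,s_\lambda(q)\prod_h p_h^N.$$

The next lemma says that no method learns more than it would from one sample of $\mu_q$.

**Lemma 1.** *Let $\mathsf P$ and $\mathsf P'$ refer to two On-Off paths with $H$ nodes and parameters $q$ and $q'$. For any method with $N$ packets and any event $E$ determined by its output,*

$$\mathsf P'[E]^2\le\mathsf P[E]\sum_\lambda\frac{\mu_{q'}(\lambda)^2}{\mu_q(\lambda)}.$$

*Proof.* Apply RSK to $\zeta_h(n)=X_h(n)-1$, and let $Y$ be the insertion tableau. By Eq. (2), $T_S(\nu,n)-(n-\nu+H)$ is the length of the longest non-decreasing subword with letters in $[\nu,n]$.

Consider a Knuth move, and delete all letters outside $[\nu,n]$. If $x$ and $z$ both remain, so does $y$, and the two words still differ by a Knuth move. Otherwise they become equal. By Fact 2, the entire array $(T_S(\nu,n))_{0\le\nu\le n<N}$ is therefore a function of $Y$.

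By Eq. (1) and induction on $n$, the timestamps are functions of this array and of the method's random numbers. Hence $e(Y)=\mathsf P[E\mid Y]$ is the same function on both paths.

Summing over the second tableau shows that each $Y$ of shape $\lambda$ has probability $s_\lambda(q)\prod_hp_h^N$. There are $s_\lambda(1^N)$ such tableaux. The Cauchy–Schwarz inequality gives

$$\Big(\sum_Y\mathsf P'[Y]e(Y)\Big)^2\le\sum_Y\mathsf P[Y]e(Y)^2\ \sum_\lambda\frac{\mu_{q'}(\lambda)^2}{\mu_q(\lambda)},\tag{4}$$

and $e^2\le e$ proves the claim. □

### 3.3 Hidden Bottlenecks

We now construct, for a given path, a slower path for which the sum in Lem. 1 is small. Its parameters are the eigenvalues of a rank-one perturbation of $\operatorname{diag}(q)$. The eigenvalues do not depend on the phases of the perturbation, so we may average over these phases.

**Theorem 1.** *Given an On-Off path and $\theta>m$ with $N_c(\theta)>H$. There is an On-Off path with $H$ nodes and limiting rate exactly $1/\theta$, with probabilities denoted by $\mathsf P'$, such that*

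$$\mathsf P[E]\ \ge\ \Big(1-\frac{N}{N_c(\theta)-H}\Big)\,\mathsf P'[E]^2$$

*for every $N<N_c(\theta)-H$, every method with $N$ packets, and every event $E$ determined by its output.*

*Proof.* Write $r=1/\theta$ and $N_c=N_c(\theta)$. Let

$$c_h=\frac{\sigma_h}{\theta-m_h}=\frac{r\sqrt{q_h}}{p_h-r},\qquad a_h=\frac{c_h}{N_c}.$$

Then

$$\sum_ha_hc_h=1,\qquad\sum_ha_h^2=\frac1{N_c},\qquad\Big(\sum_ha_h\Big)^2\le\frac H{N_c}<1.\tag{5}$$

*Construction.* Put $\kappa=(1+\sum_ha_h\sqrt{q_h})^{-1}$ and $w_h=\kappa a_hp_h\sqrt{q_h}$. We have

$$\sum_h\frac{w_h}{p_h}=1-\kappa,\qquad\sum_h\frac{w_h}{p_h-r}=1-\kappa+\kappa\sum_ha_hc_h=1.\tag{6}$$

Let $Q=\operatorname{diag}(q)$. For phases $\phi=(\phi_1,\dots,\phi_H)$, let $u_\phi$ have entries $\sqrt{w_h}e^{i\phi_h}$, and let $Q_\phi=Q+u_\phi u_\phi^*$. For $z>\max_hq_h$,

$$\det(zI-Q_\phi)=\det(zI-Q)\Big(1-\sum_h\frac{w_h}{z-q_h}\Big).$$

Thus the eigenvalues $q'_1,\dots,q'_H$ of the positive definite matrix $Q_\phi$ do not depend on $\phi$. By Eq. (6), the determinant vanishes at $z=1-r$ and is positive for larger $z$. The eigenvalues therefore define an On-Off path with limiting rate $r$. Setting $z=1$ gives

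$$\prod_h(1-q'_h)=\kappa\prod_hp_h.\tag{7}$$

*Averaging over phases.* Let $\phi$ and $\psi$ be independent vectors of independent uniform phases. Define

$$y_\phi=Q^{-1/4}u_\phi,\qquad F_\phi=Q^{-1/4}Q_\phi Q^{-1/4}=Q^{1/2}+y_\phi y_\phi^*.$$

For every $\phi$, Fact 4 gives $s_\lambda(q')=\operatorname{tr}[\rho_\lambda(Q^{1/2})\rho_\lambda(F_\phi)]$. Taking expectations and applying the Cauchy–Schwarz inequality for the trace yields

$$s_\lambda(q')^2\le\operatorname{tr}\rho_\lambda(Q)\ \operatorname{tr}\big[(\mathsf E\rho_\lambda(F_\phi))^2\big]=s_\lambda(q)\,\mathsf E\big[s_\lambda(F_\phi F_\psi)\big].$$

By Eq. (5),

$$y_\phi^*(I-Q^{1/2})^{-1}y_\phi=\kappa\sum_ha_h(1+\sqrt{q_h})=1-\kappa+\kappa\sum_ha_h<1.$$

It follows that $0<F_\phi<I$, so all eigenvalues of $F_\phi F_\psi$ lie in $(0,1)$. We can sum the non-negative terms with Fact 3. With Eq. (7), we obtain

$$\sum_\lambda\frac{\mu_{q'}(\lambda)^2}{\mu_q(\lambda)}\le\Big(\kappa^2\prod_hp_h\Big)^N\,\mathsf E\big[\det(I-F_\phi F_\psi)^{-N}\big].\tag{8}$$

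*The determinant.* We have

$$\det(I-F_\phi F_\psi)=\det\left[\begin{pmatrix}I&Q^{1/2}\\Q^{1/2}&I\end{pmatrix}+\begin{pmatrix}y_\phi&0\\0&y_\psi\end{pmatrix}\begin{pmatrix}0&y_\phi^*\\y_\psi^*&0\end{pmatrix}\right].$$

With $R=(I-Q)^{-1}$, the matrix determinant lemma turns this into

$$\det(I-Q)\,\det\begin{pmatrix}1-y_\phi^*Q^{1/2}Ry_\phi&y_\phi^*Ry_\psi\\y_\psi^*Ry_\phi&1-y_\psi^*Q^{1/2}Ry_\psi\end{pmatrix}.$$

Both diagonal entries equal $\kappa$ by Eq. (6). Also, $y_\phi^*Ry_\psi=\kappa Z$, where $Z=\sum_ha_he^{i(\psi_h-\phi_h)}$. The determinant is thus $\kappa^2(1-|Z|^2)\prod_hp_h$, and the right side of Eq. (8) equals $\mathsf E[(1-|Z|^2)^{-N}]$.

*The moment bound.* Independence of the phases gives

$$\mathsf E|Z|^{2k}=\sum_{k_1+\dots+k_H=k}\Big(\frac{k!}{k_1!\cdots k_H!}\Big)^2\prod_ha_h^{2k_h}\le k!\Big(\sum_ha_h^2\Big)^k=\frac{k!}{N_c^k}.$$

Since $|Z|^2\le H/N_c$, we have $-\log(1-|Z|^2)\le|Z|^2/(1-H/N_c)$. Therefore

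$$\mathsf E\big[(1-|Z|^2)^{-N}\big]\le\mathsf E\exp\Big(\frac{N|Z|^2}{1-H/N_c}\Big)\le\sum_{k\ge0}\Big(\frac N{N_c-H}\Big)^k.$$

Summing the series and applying Lem. 1 completes the proof. □

Suppose that $N\le(1-\eta)(N_c-H)$, and let $E$ be the event that a method decides for the slower path. If it errs on that path with probability below $\eta/3$, then $\mathsf P'[E]>2/3$, and it errs on the given path with probability at least $4\eta/9$. So one of the two error probabilities is at least $\eta/3$. If the given nodes are identical, the slower path differs in a single node.

Th. 1 also holds for exponential service times, with $\sigma_h=m_h$. To see this, let the slot length tend to zero with the means fixed. The means of the slower path stay in $[\min_hm_h,\theta]$ and converge along a subsequence. The bound resulting from Eq. (4) passes to the limit for bounded continuous functions of the array $T_S$, and extends to bounded measurable functions by approximation.

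### 3.4 Consequence for Service Curve Estimates

Following [1], a non-decreasing function $T_S^\varepsilon$ with values in $[0,\infty]$ is an *$\varepsilon$-effective service curve* if, for all $n$ and every fixed arrival sequence,

$$\mathsf P\Big[T_D(n)\le\max_{\nu\in[0,n]}\{T_A(\nu)+T_S^\varepsilon(n-\nu)\}\Big]>1-\varepsilon.\tag{9}$$

The curve *supports* the rate $1/\theta$ if $\limsup_nT_S^\varepsilon(n)/n\le\theta$.

Fix $\alpha,\varepsilon\in(0,1)$. We call a method *valid on $\mathcal P_b$* if, on every path in $\mathcal P_b$, its output is an $\varepsilon$-effective service curve with probability at least $1-\alpha$. The output $\infty$ is always correct, but supports no rate.

**Corollary 1.** *Given an On-Off path, $\theta>m$, $b\ge5\theta$, and $N<N_c(\theta)-H$. On this path, the output of any method with $N$ packets that is valid on $\mathcal P_b$ fails to support the rate $1/\theta$ with probability at least*

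$$(1-\alpha)^2\Big(1-\frac N{N_c(\theta)-H}\Big).$$

*Proof.* Apply Th. 1 at a gap $\theta_1\in(\theta,5\theta/4]$ close to $\theta$. The slower path belongs to $\mathcal P_b$. On that path, $T_S(0,n)$ is at least a sum of $n+1$ independent service times with mean $\theta_1$.

Eq. (9) with $T_A\equiv0$ and the law of large numbers imply that every $\varepsilon$-effective service curve of that path has $\liminf_nT_S^\varepsilon(n)/n\ge\theta_1$. The event $E$ that the output does not support $1/\theta$ therefore has $\mathsf P'[E]\ge1-\alpha$. Insert this in Th. 1 and let $\theta_1\downarrow\theta$. □

*Example:* Take ten links that are each half occupied by cross traffic, so that $p_h=0.5$. For the rate $0.48$ we get $N_c=2880$. Any valid method with $\alpha=0.05$ and a total of 800 packets fails to support this rate with probability at least $0.65$.

## 4 Probing Methodology

We now show that constant rate trains attain the bound. Let $W_\theta(n)$ be the delay of packet $n$ when $T_A(k)=k\theta$, and let $f_\theta(n)=\mathsf E[W_\theta(n)]$. The case $\theta=0$ is a burst, with $W_0(n)=T_S(0,n)$.

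Extend the service times to negative packet indices, and define

$$V_\theta(n)=\max_{0\le k\le n}\{T_S(-k,0)-k\theta\},\qquad V_\theta=\sup_nV_\theta(n).$$

By Eq. (1), $W_\theta(n)$ has the distribution of $V_\theta(n)$. The steady-state delay is $V_\theta$.

### 4.1 Delays of a Finite Packet Train

The following properties hold for general distributions. They allow us to extrapolate from one finite train.

**Lemma 2.** *Given a path in $\mathcal P_b$ and $\theta\ge0$. The function $f_\theta(n)$ is concave in $n$, and $\operatorname{Var}W_\theta(n)\le Cb^2(n+H)$.*

*Proof.* For $n\ge1$, maximizing staircases of $T_S(0,n+1)$ and $T_S(1,n)$ share a site. Exchanging their continuations at that site gives

$$T_S(0,n+1)+T_S(1,n)\le T_S(0,n)+T_S(1,n+1).$$

Taking expectations shows that $f_0$ is concave. Up to a time shift, a train with gap $\theta$ is a burst that first passes an additional node with constant service time $\theta$. Hence $f_\theta(n)+n\theta$ is concave as well.

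For the variance, let $\xi_i$ be the centered service time at site $i$, let $\gamma$ be a staircase attaining $W_\theta(n)$, and let $\ell=n+H$. Replacing $\xi_i$ by an independent copy $\xi_i'$ lowers the delay by at most $(\xi_i-\xi_i')^+\mathbf 1_{i\in\gamma}$. The Efron–Stein inequality gives

$$\operatorname{Var}W_\theta(n)\le\mathsf E\sum_{i\in\gamma}(\xi_i^2+2b^2)\le2b^2\ell+\int_0^\infty\mathsf E[J(t)]\,dt,$$

where $J(t)$ is the largest number of sites with $\xi_i^2>t$ on a staircase.

Each site has this property with probability at most $u=2e^{-\sqrt t/b}$. A set of $k\le\ell$ sites on a staircase is specified by two non-decreasing sequences of coordinates. There are at most $\binom{\ell+k-1}{k}^2\le(2e\ell/k)^{2k}$ such sets. By the union bound,

$$\mathsf P[J(t)\ge k]\le\min\{1,(2e\ell\sqrt u/k)^{2k}\}\le\min\{1,(2e\ell\sqrt u/k)^2\}.$$

Summing over $k$ yields $\mathsf E[J(t)]\le4e\ell\sqrt u$. The integral is thus at most $Cb^2\ell$. □

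### 4.2 Required Train Length

For On-Off paths we compare a constant rate train with a train whose gaps are independent and geometric on $\{1,2,\dots\}$ with mean $\theta>m$. Let $G_\theta(k)$ be the sum of $k$ such gaps. By Loynes' construction [22], the steady-state delay of this train is

$$\bar V_\theta=\sup_{k\ge0}\{T_S(-k,0)-G_\theta(k)\}.$$

By the discrete form of Burke's theorem (see [11]), the steady-state sojourn times of a packet at the $H$ nodes are independent and geometric, with means $m_h(\theta-1)/(\theta-m_h)$.

This can be checked directly. Let $(j,y,x)$ be the input gap, the preceding sojourn time, and the service time at node $h$, each reduced by one. The reduced output gap and new sojourn time are $j'=(j-y)^++x$ and $y'=(y-j)^++x$. The map $(j,y,x)\mapsto(j',y',\min\{j,y\})$ is an involution that preserves $z^j(q_h/z)^yq_h^x$, where $z=1-1/\theta$. Applying it at each node in turn shows that the product distribution is invariant.

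Adding means and variances over the nodes gives

$$\mathsf E[\bar V_\theta]=U(\theta),\qquad\operatorname{Var}\bar V_\theta=\theta(\theta-1)N_c(\theta).\tag{10}$$

We also use Kingman's bound [23]: a random walk whose steps have mean $-x<0$ and variance $v$ has expected supremum at most $v/(2x)$.

**Lemma 3.** *Given an On-Off path and $\theta>m$. Let $v\ge\theta(\theta-1)$, $M\ge N_c(\theta)$, and $\Lambda=(\theta-m)\sqrt{M/v}$.*

*(a) If $\Lambda\ge2$, then $\mathsf E|V_\theta-U(\theta)|\le17\sqrt{vM}$.*

*(b) If $\eta\in(0,1)$ and $n\ge(1+\eta)M$, then $\mathsf P[V_\theta(n)\ne V_\theta]\le C/(\eta^2\Lambda)$.*

*Proof.* (a) Let $x=\sqrt{v/M}\le(\theta-m)/2$. From the definitions,

$$\bar V_{\theta+x}-\sup_k\{k\theta-G_{\theta+x}(k)\}\ \le\ V_\theta\ \le\ \bar V_{\theta-x}+\sup_k\{G_{\theta-x}(k)-k\theta\}.$$

Since $m>1$, geometric gaps with means $\theta\pm x$ have variance at most $9v/4$. Each supremum therefore has mean at most $\frac98\sqrt{vM}$.

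On $[\theta-x,\theta+x]$ we have $N_c\le4M$. Hence $|U(\theta\pm x)-U(\theta)|\le4\sqrt{vM}$, and Eq. (10) gives $\mathsf E|\bar V_{\theta\pm x}-U(\theta\pm x)|\le3\sqrt{vM}$. The positive and negative parts of $V_\theta-U(\theta)$ thus each have mean at most $(\frac98+4+3)\sqrt{vM}$.

(b) We may assume $\Lambda\ge2$, since the bound is trivial otherwise. Let $x=\eta(\theta-m)/4$. If $V_\theta(n)\ne V_\theta$, then $V_\theta$ equals the supremum over $k>n$, and so $V_{\theta-x}\ge V_\theta+nx$. On the other hand, Eq. (3) gives

$$U(\theta-x)-U(\theta)\le\frac{xM}{1-\eta/4}\le(1+\eta/3)\,xM.$$

On the event in question, it follows that

$$|V_{\theta-x}-U(\theta-x)|+|V_\theta-U(\theta)|\ge\tfrac23\eta xM=\tfrac16\eta^2\Lambda\sqrt{vM}.$$

Part (a) applies at $\theta$, and at $\theta-x$ with $2M$ in place of $M$. Markov's inequality proves the claim. □

The next theorem locates the train length at which the delay becomes stationary.

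**Theorem 2.** *Given an On-Off path, $\theta>m$, and $\eta\in(0,1)$. Let $d(n)$ be the total variation distance between the distribution of $W_\theta(n)$ and the steady-state delay distribution. With $\Lambda^2=(\theta-m)^2N_c(\theta)/(\theta(\theta-1))$,*

$$d(n)\le\frac C{\eta^2\Lambda}\ \text{ if }n\ge(1+\eta)N_c(\theta),\qquad d(n)\ge1-\frac C{\eta^2\Lambda}\ \text{ if }n\le(1-\eta)N_c(\theta).$$

*Proof.* Take $v=\theta(\theta-1)$ and $M=N_c(\theta)$. The first claim follows from Lem. 3(b).

For the second, assume again $\Lambda\ge2$ and let $x=\eta(\theta-m)/4$. We have $V_\theta(n)\le V_{\theta+x}+nx$ and $U(\theta)-U(\theta+x)\ge(1-\eta/4)xM$. Together these give

$$V_\theta(n)\le U(\theta)-\tfrac34\eta xM+|V_{\theta+x}-U(\theta+x)|.$$

Lem. 3(a) applies at $\theta$, and at $\theta+x$ with $(2v,2M)$ in place of $(v,M)$. By Markov's inequality, $V_\theta(n)$ lies below $U(\theta)-\eta xM/4$ and $V_\theta$ lies above it, each except with probability at most $C/(\eta^2\Lambda)$. □

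The quantity $\Lambda^2$ is an effective number of tight nodes. For identical nodes it tends to $H$ as $\theta\downarrow m$.

### 4.3 Service Curve Estimation from a Single Train

We now turn stationarity into a guarantee. The method probes slightly faster than the target rate and tests whether the delay still grows at the end of the train. Its validity does not require On-Off nodes.

**Theorem 3.** *For $\alpha,\varepsilon,\eta\in(0,1)$ there is a constant $C_0$ with the following property. Given $\theta>0$, $b\ge5\theta$, and $N>H$, there is a method with at most one constant rate train of $N$ packets that is valid on $\mathcal P_b$. On every On-Off path with $m<\theta$ and*

$$N-1\ge\max\Big\{(1+\eta)N_c(\theta),\ \frac{C_0b^2}{(\theta-m)^2}\Big\},\tag{11}$$

*it outputs, with probability at least $1-\alpha$, a curve $k\mapsto k\theta+\widehat W$ with $|\widehat W-U(\theta)|\le C_0b\sqrt N$. This curve supports the rate $1/\theta$.*

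*Proof.* For a constant $A$ chosen below, put

$$n=N-1,\qquad L=\lceil\eta n/4\rceil,\qquad\Delta=Ab/\sqrt n,\qquad\theta'=\theta-\Delta.$$

If $\theta'<0$, output $\infty$. Otherwise, send a train with gap $\theta'$ and test whether

$$W_{\theta'}(n)-W_{\theta'}(n-L)\le L\Delta/8.$$

If the test is passed, output $k\theta+\widehat W$ with $\widehat W=W_{\theta'}(n)+n\Delta$. If it is not, output $\infty$.

*Validity.* Write $f=f_{\theta'}$. By Lem. 2 and Chebyshev's inequality, both measured delays lie within $L\Delta/16$ of their means, except with probability at most $C/(\eta A)^2$. If they do and the test is passed, then $\widehat W\ge f(n)+n\Delta/2$ and

$$f(n)-f(n-L)\le L\Delta/4.\tag{12}$$

Eq. (12) is a deterministic property of the path. We show that it makes $k\theta+f(n)+n\Delta/2$ an $\varepsilon$-effective service curve.

Splitting the range of $k$ into $[0,n]$ and the intervals $(2^jn,2^{j+1}n]$ gives

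$$V_\theta\le\max\Big\{V_{\theta'}(n),\ \sup_{j\ge0}\big(V_{\theta'}(2^{j+1}n)-2^jn\Delta\big)\Big\}.$$

The first term has mean $f(n)$ and variance at most $Cb^2n$. By concavity and Eq. (12), the term with index $j$ has mean at most $f(n)-2^jn\Delta/2$. Its variance is at most $Cb^22^jn$. Chebyshev's inequality and the union bound yield

$$\mathsf P[V_\theta>f(n)+n\Delta/2]\le\frac C{A^2}\Big(1+\sum_{j\ge0}2^{-j}\Big).$$

Choose $A$ so that this is below $\varepsilon$ and $C/(\eta A)^2\le\alpha$. By stationarity of the service times, for each $k$,

$$\mathsf P\big[T_S(\nu,k)\le(k-\nu)\theta+f(n)+n\Delta/2\ \text{ for all }\nu\le k\big]>1-\varepsilon.$$

Inserting this in Eq. (1) gives Eq. (9). Any larger curve also satisfies Eq. (9), so the method is valid.

*Success on On-Off paths.* Eq. (11) implies $n\ge C_0$ and $\Delta\le A(\theta-m)/\sqrt{C_0}$. For $C_0>A^2$, it follows that

$$N_c(\theta')\le\big(1-A/\sqrt{C_0}\big)^{-2}\frac n{1+\eta}.$$

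Let $M=(n-L)/(1+\eta/4)$. Note that $(1-\eta/4)/(1+\eta/4)>1/(1+\eta)$. Hence, for $C_0$ large in terms of $A$ and $\eta$,

$$N_c(\theta')\le M\le n,\qquad(\theta'-m)\sqrt M/b\ge\sqrt{C_0}/3.$$

Apply both parts of Lem. 3 at $\theta'$, with $v=b^2$ and with $\eta/4$ in place of $\eta$. Both measured delays lie within $L\Delta/16$ of $U(\theta')$, except with probability at most

$$\frac C{\eta A}+\frac C{\eta^2\sqrt{C_0}}.$$

This is at most $\alpha$ if we choose first $A$ and then $C_0$ large enough. In that event the test is passed. Since $0\le U(\theta')-U(\theta)\le n\Delta$, we also have $|\widehat W-U(\theta)|\le3n\Delta\le C_0b\sqrt N$. □

To compare the results, take $b=5\theta$ and any sequence of On-Off paths and gaps with

$$H+\frac{\theta^2}{(\theta-m)^2}=o\big(N_c(\theta)\big).\tag{13}$$

This is the regime of many nearly tight nodes referred to in Sec. 1. It holds, for instance, for identical nodes with fixed $p_h$ when $H\to\infty$ and $\theta\downarrow m$. It implies $\Lambda\to\infty$. For each fixed $\eta$, we obtain the following threshold.

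- With $(1+\eta)N_c$ packets, a constant rate train becomes stationary, and one train certifies the rate with arbitrarily small error probabilities.
- With $(1-\eta)N_c$ packets, the train is far from stationary, and every valid method fails to certify the rate with probability at least $(1-\alpha)^2\eta-o(1)$.

## 5 Limiting Rate Estimation

We next estimate $m$ when the distributions are unknown and may differ between nodes. Fix $K\ge6$, and let $\mathcal Q$ consist of the paths in $\mathcal P_{K\sigma}$ with $\sigma_h\le\sigma$ for all $h$. The means are unrestricted. In this section, $C$ may depend on $K$.

### 5.1 Mean Response to a Burst

Let $d_h=m-m_h\ge0$, and let $B_1,\dots,B_H$ be independent standard Brownian motions. Define

$$g(t)=\mathsf E\max_{0=t_0\le\dots\le t_H=t}\ \sum_{h=1}^H\Big(\sigma_h\big(B_h(t_h)-B_h(t_{h-1})\big)-d_h(t_h-t_{h-1})\Big).$$

This function approximates the mean response to a burst, uniformly in the means.

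**Lemma 4.** *Given a path in $\mathcal Q$ and $n\ge H$. Let $\mathcal E=H\log(2en/H)$. For all integers $0\le k\le n$,*

$$|f_0(k)-f_0(0)-km-g(k)|\le C\sigma n^{1/3}\mathcal E^{2/3}.$$

*Moreover, $g(t)/\sqrt t$ is non-increasing and at most $2\sigma\sqrt H$.*

*Proof.* For the first claim, rescale time so that $\sigma=1$. In Eq. (2), the sum of the means along a staircase is $f_0(0)+km-\sum_hd_h(k_h-k_{h-1})$. There are at most $e^{\mathcal E}$ staircases, each has at most $2n$ sites, and $\mathcal E\le2n$.

*Replacement by Gaussian variables.* Let $\beta=(\mathcal E/n)^{1/3}/(3K)\le1/(2K)$, and define

$$\Phi=\frac1\beta\log\sum_\gamma e^{\beta\,\mathrm{weight}(\gamma)},$$

where the sum is over staircases. Then $\Phi$ exceeds the maximum weight by an amount in $[0,\mathcal E/\beta]$.

Regard $\Phi$ as a function of the centered weight $x$ at one site $i$. Its derivative $\pi_i(x)$ is the fraction of the sum contributed by staircases through $i$. Direct differentiation gives

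$$|\Phi'''(x)|\le\beta^2\pi_i(x),\qquad e^{-\beta|x|}\pi_i(0)\le\pi_i(x)\le e^{\beta|x|}\pi_i(0).$$

Independently at each site, with probability $s$, replace the centered service time by a centered Gaussian variable of equal variance. The derivative of $\mathsf E\Phi$ in $s$ is the sum, over sites, of the expected change caused by making the replacement at that site.

Expand each change to second order at $x=0$. The first two moments agree, and both distributions satisfy $\mathsf E[|x|^3e^{\beta|x|}]\le C$. The contribution of site $i$ is therefore at most $C\beta^2\mathsf E[\pi_i(0)]$ in absolute value.

The actual centered weight $x_i$ is independent of $\pi_i(0)$, and $\mathsf E|x_i|\le1$. By Jensen's inequality, $\mathsf E[\pi_i(x_i)]\ge e^{-\beta}\mathsf E[\pi_i(0)]$. Since $\sum_i\pi_i(x_i)\le2n$, the derivative is bounded by $C\beta^2n$. Replacing all weights thus changes the expected maximum by at most

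$$\mathcal E/\beta+C\beta^2n\le Cn^{1/3}\mathcal E^{2/3}.$$

*Passage to continuous time.* Write the Gaussian variable at site $(j,h)$ as $\sigma_h(B_h(j+1)-B_h(j))$. Let $O_h(j)$ be the oscillation of $B_h$ on $[j,j+2]$. After subtracting $f_0(0)+km$, the discrete maximum differs from the continuous one by at most

$$\Omega=\max_{0=j_0\le\dots\le j_H=k}\ \sum_h\big(O_h(j_{h-1})+O_h(j_h)\big),$$

where the $j_h$ are integers. For one direction, take $t_h=k_h$. For the other, round a maximizing sequence to $k_h=\lfloor t_h+u\rfloor$ and average over $u\in[0,1)$. The average of $k_h$ is $t_h$, so the drift terms are preserved exactly. The Brownian terms change by at most $\Omega$, using $j_h=\lfloor t_h\rfloor$.

For each fixed sequence, the $H$ summands are independent and have uniformly bounded exponential moments. Hence

$$\mathsf E\Omega\le\log\mathsf Ee^\Omega\le\mathcal E+CH\le Cn^{1/3}\mathcal E^{2/3}.$$

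This proves the first claim.

*Properties of $g$.* By Brownian scaling, $g(t)/\sqrt t$ equals $g(1)$ computed with $\sqrt t\,d_h$ in place of $d_h$. It is therefore non-increasing, and at most its value for $d_h=0$. Raising each $\sigma_h$ to $\sigma$ amounts to adding independent centered noise to a convex function, which cannot lower the mean.

It remains to treat $d_h=0$ and $\sigma_h=\sigma$, where $g(t)=\sqrt t\,g(1)$ and $g(1)$ is proportional to $\sigma$. Take identical On-Off nodes with $p_h=1/2$, so that $m=\sigma^2=2$. Eq. (10) implies $f_0(n)\le U(\theta)+n\theta$. At $\theta=2+\sqrt{2H/n}$ this reads

$$f_0(n)\le f_0(0)+nm+2\sigma\sqrt{Hn}.$$

Apply the first claim, divide by $\sqrt n$, and let $n\to\infty$. This gives $g(1)\le2\sigma\sqrt H$. □

### 5.2 Minimax Accuracy

Send a burst of $N>H$ packets, and put

$$n=N-1,\qquad\delta=\sigma\sqrt{H/n},\qquad\omega=H^{-1/2}+(H/n)^{1/6}\log^{2/3}(2en/H).$$

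The quantity $\omega$ is bounded, and it tends to zero when $H\to\infty$ and $N/H\to\infty$. With $L=\lceil n\min\{1,\sqrt\omega\}\rceil$, our estimate is

$$\widehat m=\frac{T_D(n)-T_D(n-L)}L-\frac\delta2.\tag{14}$$

**Theorem 4.** *Let $N>H\ge1$.*

*(a) On every path in $\mathcal Q$, the estimate in Eq. (14) satisfies*

$$\mathsf E\big[(|\widehat m-m|-\delta/2)^+\big]\le C\sqrt\omega\,\delta.$$

*(b) For every $\eta\in(0,1)$ and every method with $N$ packets and output $\widetilde m$, there is a path in $\mathcal Q$ on which*

$$\mathsf P\left[|\widetilde m-m|\ge\frac\sigma2\,\frac{\sqrt{(1-\eta)H}}{\sqrt N+3\sqrt H}\right]\ge\frac\eta3.$$

*In particular, the minimax mean absolute error has order $\sigma\sqrt{H/N}$. If $H\to\infty$ and $N/H\to\infty$, an error of at most $c\,\sigma\sqrt{H/N}$ can be guaranteed uniformly over $\mathcal Q$, with probability tending to one, for every $c>1/2$ and for no $c<1/2$.*

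*Proof.* (a) Let $\widehat\theta=\widehat m+\delta/2$, so that $\mathsf E\widehat\theta=(f_0(n)-f_0(n-L))/L$. The function $f_0$ is concave by Lem. 2, and $f_0(k)\ge km$ for all $k$. Each of its increments is therefore at least $m$, and $\mathsf E\widehat\theta\ge m$.

The properties of $g$ in Lem. 4 give

$$g(n)-g(n-L)\le2\sigma\sqrt{Hn}\,\big(1-\sqrt{1-L/n}\big)\le L\delta\,(1+L/n).$$

The approximation error in Lem. 4 is at most $C\omega n\delta$. By Lem. 2, so are the standard deviations of $T_D(n)$ and $T_D(n-L)$. Our choice of $L$ satisfies $L/n\le2\sqrt\omega$ and $\omega n/L\le C\sqrt\omega$. Consequently,

$$m\le\mathsf E\widehat\theta\le m+\delta+C\sqrt\omega\,\delta,\qquad\mathsf E|\widehat\theta-\mathsf E\widehat\theta|\le C\sqrt\omega\,\delta.$$

The quantity $(|\widehat m-m|-\delta/2)^+$ is the distance of $\widehat\theta$ from $[m,m+\delta]$, which proves (a).

(b) Take $H$ On-Off nodes with $p_h=1/2$. Let $\theta=2+x$, where $x>0$ solves

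$$N_c(\theta)=\frac{2H}{x^2}=H+\frac N{1-\eta}.$$

Th. 1 provides a second path, with largest mean $\theta$, such that $\mathsf P[E]\ge\eta\,\mathsf P'[E]^2$.

Give the slots of both paths the length $\tau=\sigma/\sqrt{\theta(\theta-1)}$. All variances are then at most $\sigma^2$. Since $4\theta\tau\le4\sqrt2\,\sigma\le K\sigma$, both paths belong to $\mathcal Q$. Using $\theta(\theta-1)\le2(1+x)^2$, their values of $m$ differ by

$$\tau x\ge\frac\sigma{\sqrt2/x+\sqrt2}\ge\frac{\sigma\sqrt{(1-\eta)H}}{\sqrt N+3\sqrt H}.$$

Let $E$ be the event that $\widetilde m$ is at least the midpoint of the two values. Either $\mathsf P'[E^c]\ge\eta/3$, or $\mathsf P'[E]>2/3$ and hence $\mathsf P[E]\ge\eta/3$. This proves (b).

The final statements follow from (a) with Markov's inequality, and from (b) with a fixed $\eta$ that is sufficiently small. □

It matters that Eq. (14) discards most of the train. The conventional average dispersion $(T_D(n)-T_D(0))/n$ is unbiased on a deterministic path. On identical nodes with variance $\sigma^2$, its bias is $(2+o(1))\delta$ in the above limit. This follows from Lem. 4 and the known limit $g(1)/(\sigma\sqrt H)\to2$ [24]. Even after the best fixed correction, its worst-case error is asymptotically twice that of Eq. (14), which costs four times as many packets.

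## 6 Conclusion

We derived a limit on bandwidth estimation that applies to every adaptive probing method. On a path of On-Off servers, each node adds $\sigma_h^2/(1/r-m_h)^2$ packets to the cost of certifying the rate $r$. In the regime of Eq. (13), this sum is necessary and sufficient to first order, and it equals the length at which a constant rate train becomes stationary. The steep growth of the train length near the available bandwidth is thus inherent in the problem for these paths. For unknown light-tailed distributions, the tail of a single burst attains the minimax accuracy, including its constant when $H$ and $N/H$ are large.

The lower bounds apply to any method that is claimed to work on a class of networks containing our On-Off paths. The upper bounds require independent, light-tailed service times and a known bound on their variability. They do not cover correlated or heavy-tailed service, or FIFO multiplexing with cross traffic. Whether Th. 1 has an analogue for every individual path of non-memoryless servers remains open.

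## References

[1] R. Lübben, M. Fidler, and J. Liebeherr. A foundation for stochastic bandwidth estimation of networks with random service. arXiv:1008.0050, 2010.

[2] R. Lübben, M. Fidler, and J. Liebeherr. Stochastic bandwidth estimation in networks with random service. *IEEE/ACM Trans. Netw.*, 22, 2014.

[3] J. Liebeherr, M. Fidler, and S. Valaee. A system-theoretic approach to bandwidth estimation. *IEEE/ACM Trans. Netw.*, 18, 2010.

[4] N. Becker and M. Fidler. A non-stationary service curve model for performance analysis of transient phases. arXiv:1506.04657, 2015.

[5] X. Liu, K. Ravindran, and D. Loguinov. A stochastic foundation of available bandwidth estimation: Multi-hop analysis. *IEEE/ACM Trans. Netw.*, 16, 2008.

[6] S. Machiraju, D. Veitch, F. Baccelli, and J. Bolot. Adding definition to active probing. *ACM Comput. Commun. Rev.*, 37, 2007.

[7] F. Baccelli, B. Kauffmann, and D. Veitch. Inverse problems in queueing theory and Internet probing. *Queueing Syst.*, 63, 2009.

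[8] P. W. Glynn and M. Mandjes. Inference of Jackson networks from end-to-end data. arXiv:2612.50664, 2027.

[9] P. W. Glynn and W. Whitt. Departures from many queues in series. *Ann. Appl. Probab.*, 1, 1991.

[10] K. Johansson. Shape fluctuations and random matrices. *Commun. Math. Phys.*, 209, 2000.

[11] M. Draief, J. Mairesse, and N. O'Connell. Queues, stores, and tableaux. *J. Appl. Probab.*, 42, 2005.

[12] J. Baik and R. R. Nadakuditi. Batch latency analysis and phase transitions for a tandem of queues with exponentially distributed service times. arXiv:1403.2400, 2014.

[13] J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 33, 2005.

[14] D. Dauvergne. Hidden invariance of last passage percolation and directed polymers. *Ann. Probab.*, 50, 2022.

[15] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.*, 46, 2018.

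[16] R. O'Donnell and J. Wright. Quantum spectrum testing. In *Proc. ACM STOC*, 2015.

[17] K. Temme, M. J. Kastoryano, M. B. Ruskai, M. M. Wolf, and F. Verstraete. The $\chi^2$-divergence and mixing times of quantum Markov processes. *J. Math. Phys.*, 51, 2010.

[18] M. Balázs, E. Cator, and T. Seppäläinen. Cube root fluctuations for the corner growth model associated to the exclusion process. *Electron. J. Probab.*, 11, 2006.

[19] J. B. Martin. Limiting shape for directed percolation models. *Ann. Probab.*, 32, 2004.

[20] T. Suidan. A remark on a theorem of Chatterjee and last passage percolation. *J. Phys. A*, 39, 2006.

[21] W. Fulton. *Young Tableaux*. Cambridge University Press, 1997.

[22] R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.*, 58, 1962.

[23] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49, 1962.

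[24] Yu. Baryshnikov. GUEs and queues. *Probab. Theory Relat. Fields*, 119, 2001.
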